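# Realized Amplification Determines the Error of the First-Order EDM Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brosse and Dalalyan (2026) bound the Wasserstein discretization error of the first-order EDM (DDIM) sampler by $O(d^{3/2}e^{\Lambda_K}/K)$, where $\Lambda_K$ is the log-amplification realized over $K$ steps in dimension $d$. The sharp universal local estimate lowers $d^{3/2}$ only to $d^{5/4}$. We ask how much of the local error actually reaches the output. For every data law with finite second moment and $K\gtrsim d\log d$, we prove the bound $O(\sqrt d\,e^{\Lambda_K}/K)$, which is optimal in $d$ and $K$. It holds although the sum of the true local biases can be larger than $\sqrt d/K$ by a power of $d$. We also prove a converse: above a level of order $\sqrt d/K$, the error evolves as the product of the realized factors, up to a factor of two. The mechanism is that a local error can change an existing discrepancy substantially only when the predictor is also expanding that discrepancy.

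## 1 Introduction

The standard error analysis of a diffusion sampler bounds the bias of each step, multiplies it by a stability factor, and sums. Brosse and Dalalyan (2026) carry this out for the EDM predictor of Karras et al. (2022), which is the DDIM update of Song et al. (2021). Their stability factors are the *realized* ones, measured between the exact and sampler laws. Their local bound holds for every data law and has a constant of order $d^{3/2}$.

Better local bounds cannot remove this dependence on the dimension. Gao and Jiao (2026) show that the worst-case acceleration of the probability flow has the exact order $d^{5/4}$. The Gaussian rate $\sqrt d/K$ is known for closely related schemes when the posterior covariance is bounded uniformly in space (Vardanyan and Dalalyan, 2026; see also Stéphanovitch, 2026). Like the analyses of Gao and Zhu (2025) and Beyler and Bach (2025), these results use worst-case stability.

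We ask whether local error and realized amplification are really separate quantities. It turns out that the second controls the effect of the first. The argument has three parts.

1. **Local error is absorbed by expansion.** The bias of a step is a covariance under the posterior. Its component along the current discrepancy is controlled by the expansion realized on that discrepancy and by a Fisher information whose integral is $O(d)$ (Proposition 2).

2. **A two-sided global bound.** Above a level of order $\sqrt d/K$, all local biases together change the error by at most a factor of two (Theorem 3). This gives the bound $O(\sqrt d\,e^{\Lambda_K}/K)$ and its converse.

3. **Sharpness.** The level $\sqrt d/K$ cannot be lowered. It also cannot be reached by summing local biases, even exact ones (Proposition 7).

The main theorem needs about $d\log d$ steps. On arbitrary grids we prove the weaker bound $O(e^{\Lambda_K}\sqrt{dLh})$, where $h$ and $L$ are the mesh and the range in log noise. Per coordinate, this bound is also dimension-free. All proofs are in the appendices.

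## 2 Setting and One-Step Decomposition

Let $q\in\mathcal P_2(\mathbb R^d)$. For independent $X_0\sim q$ and $Z\sim\mathcal N(0,I_d)$, let $\mu_\sigma$ be the law of $X_\sigma=X_0+\sigma Z$, and set
$$
D_\sigma(x)=\mathbb E[X_0\mid X_\sigma=x],\qquad 
\mathcal C_\sigma(x)=\operatorname{Cov}(Z\mid X_\sigma=x),\qquad 
\operatorname{mmse}(\sigma)=\mathbb E\|X_0-D_\sigma(X_\sigma)\|^2 .
$$
We use the following facts from Brosse and Dalalyan (2026, Appendices B and C). The denoiser is smooth, with $\nabla D_\sigma=\mathcal C_\sigma\succeq0$. It has linear growth, uniformly on compact intervals of positive noise. The probability flow
$$
\frac{\mathrm dY_s}{\mathrm ds}=\frac{Y_s-D_s(Y_s)}{s}
$$
is well posed on such intervals. If $Y_s\sim\mu_s$ at one level, the same holds at every level. From now on $(Y_s)$ denotes this random trajectory.

**Schedule and sampler.** Fix $\sigma_0>\dots>\sigma_K>0$ and write
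$$
\mu_j=\mu_{\sigma_j},\quad \ell_j=\sigma_j-\sigma_{j+1},\quad a_j=\frac{\ell_j}{\sigma_j},\quad h_j=\log\frac{\sigma_j}{\sigma_{j+1}},\quad h=\max_jh_j,\quad L=\log\frac{\sigma_0}{\sigma_K}.
$$
An *EDM grid* is uniform in $\sigma^\rho$, with $\rho>0$ and both endpoints fixed. On such grids $h\asymp1/K$. We put $\tau^2=\operatorname{mmse}(\sigma_0)/d$, which is at most $\sigma_0^2$ and at most the variance of $q$ per coordinate.

The oracle predictor is $\Phi_j=(1-a_j)\mathrm{Id}+a_jD_{\sigma_j}$. The learned predictor $\widehat\Phi_j$ uses instead a measurable denoiser $\widehat D_{\sigma_j}$ of linear growth. From any $\widehat\mu_0\in\mathcal P_2(\mathbb R^d)$, define $\widehat\mu_{j+1}=\widehat\Phi_{j\#}\widehat\mu_j$ and $e_j=W_2(\mu_j,\widehat\mu_j)$. Then $W_2(\widehat\mu_K,q)\le e_K+\sigma_K\sqrt d$. The learning errors are
$$
r_j=\|\widehat D_{\sigma_j}-D_{\sigma_j}\|_{\mathbb L_2(\mu_j)},\qquad 
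\widehat r_j=\|\widehat D_{\sigma_j}-D_{\sigma_j}\|_{\mathbb L_2(\widehat\mu_j)} .
$$

**Realized amplification.** Following Brosse and Dalalyan (2026), set
$$
\gamma_j=\frac{W_2(\widehat\Phi_{j\#}\mu_j,\widehat\Phi_{j\#}\widehat\mu_j)}{e_j},\qquad 
\Lambda_K=\sum_{j=0}^{K-1}\log\max\{1,\gamma_j\},\qquad 
\delta_j=\|Y_{\sigma_{j+1}}-\Phi_j(Y_{\sigma_j})\|_{\mathbb L_2},
$$
with $\gamma_j=1$ if $e_j=0$. Under their high-noise contraction assumption, which we do not need, $\Lambda_K$ equals their low-noise sum. Their analysis starts from the triangle inequality
$$
e_{j+1}\le\gamma_je_j+\delta_j+a_jr_j. \tag{1}
$$
This treats the bias as fully aligned with the existing discrepancy. We will show that such an alignment forces expansion.

## 3 Local Error and Realized Expansion

**The posterior along a trajectory.** Let $\Pi_s$ be the conditional law of $X_0$ given $X_s$, evaluated at $Y_s$. Let
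$$
S_s(x)=s\,\partial_s\log\frac{\mathrm d\Pi_s}{\mathrm dq}(x),\qquad J(s)=\mathbb E\int S_s^2\,\mathrm d\Pi_s .
$$
Thus $J$ is the mean Fisher information of the curve of posteriors, parametrized by log noise.

**Lemma 1 (Posterior Fisher information).** *For every $s>0$,*
$$
J(s)=\mathbb E\operatorname{tr}\mathcal C_s(X_s)+\mathbb E\|\mathcal C_s(X_s)\|_F^2 .
$$
*Moreover, $\int_{\sigma_K}^{\sigma_0}sJ(s)\,\mathrm ds\le(1+L)\,d\tau^2$.*

**Realized expansion.** For $\nu\in\mathcal P_2(\mathbb R^d)$, define
$$
G_j(\nu)=W_2^2(\Phi_{j\#}\mu_j,\Phi_{j\#}\nu)-(1-a_j)^2\,W_2^2(\mu_j,\nu).
$$
Since $D_{\sigma_j}$ is monotone, $\|\Phi_j(x)-\Phi_j(y)\|\ge(1-a_j)\|x-y\|$. Hence $G_j(\nu)\ge0$, and the oracle factors satisfy $\gamma_j\ge e^{-h_j}$. The quantity $G_j$ measures the expansion in excess of this minimum.

**Proposition 2 (One-step absorption).** *Suppose $h<1$. Set $N=4d+16\log(1/h)$ and $\theta_0=28Nh$, and suppose $\theta_0\le1$. For each $j$ there is a law $\mu_j^\circ$ with $W_2(\mu_j^\circ,\mu_{j+1})\le C\ell_jh^2$, where $C$ is absolute, such that for all $\nu\in\mathcal P_2(\mathbb R^d)$ and $\theta\in[\theta_0,1]$,*
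$$
\Bigl|W_2^2(\mu_j^\circ,\Phi_{j\#}\nu)-W_2^2(\Phi_{j\#}\mu_j,\Phi_{j\#}\nu)\Bigr|\le\theta\,G_j(\nu)+\frac{b_j}{\theta},
\qquad b_j=12h^2\int_{\sigma_{j+1}}^{\sigma_j}sJ(s)\,\mathrm ds. \tag{2}
$$

Squaring (1) produces the cross term $2\gamma_je_j\delta_j$. Inequality (2) replaces it by a fraction of the realized expansion and a remainder. By Lemma 1, the remainders satisfy
$$
\sum_jb_j\le12(1+L)\,d\tau^2h^2. \tag{3}
$$

The idea is clearest for an infinitesimal discrepancy $\xi$. The denoiser changes along the flow at the rate $\operatorname{Cov}_{\Pi_s}(x,S_s)$. By Cauchy–Schwarz, the inner product of this rate with $\xi$ is at most $s\,(\xi^\top\mathcal C_s\xi)^{1/2}(\int S_s^2\,\mathrm d\Pi_s)^{1/2}$. The same quadratic form $\xi^\top\mathcal C_s\xi$ gives the rate at which the predictor expands $\xi$. For finite discrepancies, the proof uses the variational formula for relative entropy in place of Cauchy–Schwarz.

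## 4 Two-Sided Global Error Bound

For $t\ge0$, define the error and the amplification at resolution $t$ by
$$
e_j^{(t)}=\sqrt{e_j^2+t^2},\qquad \gamma_j^{(t)}=\sqrt{\frac{\gamma_j^2e_j^2+t^2}{e_j^2+t^2}} .
$$
The factor $\gamma_j^{(t)}$ lies between $1$ and $\gamma_j$. It discounts the amplification of discrepancies smaller than $t$.

**Theorem 3 (Two-sided bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $q\in\mathcal P_2(\mathbb R^d)$, and let the schedule satisfy $h<1$ and*
$$
h\,\bigl(d+\log(1/h)\bigr)\bigl(L+\log(1/h)\bigr)\le c_0. \tag{4}
$$
*Set*
$$
\varepsilon=C_0\Bigl[\sqrt d\,\bigl((1+L)\tau h+\sigma_0h^2\bigr)+\sum_ja_j(r_j+\widehat r_j)\Bigr].
$$
*If $t\ge0$, $0\le i<k\le K$, and $e_j^{(t)}\ge\varepsilon$ for $i\le j<k$, then*
$$
\frac12\,e_i^{(t)}\prod_{j=i}^{k-1}\gamma_j^{(t)}\ \le\ e_k^{(t)}\ \le\ 2\,e_i^{(t)}\prod_{j=i}^{k-1}\gamma_j^{(t)}. \tag{5}
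$$

With $t=\varepsilon$, the condition on the errors always holds. With $t=0$, (5) concerns the original factors on any stretch where the error is at least $\varepsilon$. The triangle inequality would give a statement of this form at a level of order $\sum_j\delta_j$. The content of the theorem is that the level can be taken of order $\sqrt d\,h$.

**Corollary 4 (Optimal dimension dependence).** *Under (4),*
$$
e_K\le2e_0\prod_{j=0}^{K-1}\gamma_j+6\,e^{\Lambda_K}\varepsilon .
$$
*In particular, for the oracle with exact initialization on EDM grids,*
$$
e_K\le C\,e^{\Lambda_K}\frac{\sqrt d}{K}\qquad\text{for all }K\ge Cd\log(2d), \tag{6}
$$
*where $C$ depends only on $\rho$ and the endpoints.*

**Behavior under refinement.** Brosse and Dalalyan (2026) derive rates from an assumed envelope $\Lambda_K\le\omega\log K+O(1)$. For the oracle with their canonical Gaussian initialization, this envelope always holds with $\omega=0$.

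**Corollary 5 (Bounded amplification).** *Consider the oracle on EDM grids, with $q$ and $\widehat\mu_0\ne\mu_0$ fixed. For all large $K$,*
$$
\log\frac{e_K}{2e_0}\le\Lambda_K\le\log\frac{2e_K}{e_0}+L .
$$
*Moreover, $\sup_K\Lambda_K<\infty$.*

The Gaussian initialization differs from $\mu_0$ unless $q$ is the point mass at the origin, and in that case $\Lambda_K=0$. The corollary covers the laws of Brigati and Pedrotti (2025), whose smoothed log-densities have second derivatives unbounded above at every noise level. For these laws every oracle predictor has infinite Lipschitz constant.

**Coarse grids.** Without (4), a different coupling gives order $1/2$, still with the factor $\sqrt d$.

**Proposition 6 (Arbitrary schedules).** *For every $q\in\mathcal P_2(\mathbb R^d)$ and every schedule,*
$$
e_K\le e^{\Lambda_K}\Bigl[e_0+\sum_ja_jr_j+\tau\sqrt{dLh}\Bigr].
$$

## 5 Sharpness and Separation from Summed Biases

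**Proposition 7.** *Fix $\rho$ and the endpoints, and let $c>0$ denote a constant depending only on them.*

*(a) For $q=\mathcal N(0,I_d)$, the oracle with exact initialization has $\Lambda_K=0$ and $e_K\ge c\sqrt d/K$ on every schedule with $K$ steps.*

*(b) For all large $d$ there is a finitely supported law $q$ such that, on EDM grids,*
$$
\liminf_{K\to\infty}K\sum_j\delta_j\ge c\,d^{2/3}.
$$

Part (a) shows that (6) is optimal. Part (b) shows that no estimate of the biases in the bound $e^{\Lambda_K}\sum_j\delta_j$ can yield (6). Any exponent above $1/2$ suffices for this conclusion, and we have not optimized it.

## 6 Discussion and Limitations

On fine grids, the oracle's error per coordinate depends on the dimension only through the realized amplification. Large local biases exist, but their effect on the output is accounted for by the factors $\gamma_j$. The lower bound in (5) is consistent with the agreement between observed and amplification-based orders reported by Brosse and Dalalyan (2026).

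Our bounds remain a posteriori, and the absolute constants are not optimized. The converse concerns signed amplification above the level $\varepsilon$, whereas $\Lambda_K$ also counts amplification below it. For learned denoisers, Theorem 3 involves the learning error under the sampler law as well as the exact law; Proposition 6 needs only the latter. We do not know whether (6) holds for $K\ll d$.

## Appendix A. Local Error and Realized Expansion

In Appendices A and B, $C$ denotes an absolute constant. We repeatedly use that, for Borel maps $f$ and $g$,
$$
W_2^2(f_\#\mu,g_\#\nu)=\min\bigl\{\mathbb E\|f(U)-g(V)\|^2:\ U\sim\mu,\ V\sim\nu\bigr\}. \tag{7}
$$
To see this, couple the images optimally and then draw $U$ and $V$ conditionally on their images.

### A.1 Proof of Lemma 1

Write
$$
Z_s(x)=\frac{Y_s-x}{s},\qquad \bar Z_s=\int Z_s\,\mathrm d\Pi_s,\qquad M_s=\int\|Z_s\|^2\,\mathrm d\Pi_s=\|\bar Z_s\|^2+\operatorname{tr}\mathcal C_s(Y_s).
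$$
Then $Y_s'=\bar Z_s$ and $s\,\partial_sZ_s=\bar Z_s-Z_s$. The density of $\Pi_s$ with respect to $q$ is proportional to $e^{-\|Z_s\|^2/2}$, and this Gaussian factor justifies differentiation under the integral. Therefore
$$
S_s=\langle Z_s,Z_s-\bar Z_s\rangle-\operatorname{tr}\mathcal C_s(Y_s),\qquad 
s\frac{\mathrm d}{\mathrm ds}D_s(Y_s)=\int x\,S_s(x)\,\Pi_s(\mathrm dx). \tag{8}
$$
In particular,
$$
\int S_s\,\mathrm d\Pi_s=0,\qquad |S_s|\le\tfrac32\|Z_s\|^2+M_s. \tag{9}
$$

If $x$ is drawn from $\Pi_s$ given the trajectory, then $(x,Z_s(x))$ has the law of $(X_0,Z)$. For fixed $X_0$, consider the field
$$
u(z)=\frac{D_s(X_0+sz)-X_0}{s}.
$$
It satisfies $u(Z)=Z-\mathbb E[Z\mid X_s]$ and $\nabla u(Z)=\mathcal C_s(X_s)$. Both have moments of all orders, by conditional Jensen. By (8), $S_s$ has the law of the Gaussian divergence $\langle Z,u(Z)\rangle-\operatorname{tr}\nabla u(Z)$. The classical isometry for this divergence (Nualart, 2006, Section 1.3) reads
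$$
\mathbb E\bigl(\langle Z,u\rangle-\operatorname{tr}\nabla u\bigr)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\bigl((\nabla u)^2\bigr).
$$
Applying it conditionally on $X_0$ gives the formula for $J$.

Next, $\operatorname{mmse}(s)=s^2\,\mathbb E\operatorname{tr}\mathcal C_s(X_s)$. The covariance identity of stochastic localization (Benton et al., 2024, Lemma 1) states, in our parametrization, that $\operatorname{mmse}'(s)=2s\,\mathbb E\|\mathcal C_s(X_s)\|_F^2$. Hence
$$
sJ(s)=\frac{\operatorname{mmse}(s)}s+\frac12\operatorname{mmse}'(s).
$$
Integrate, using $0\le\operatorname{mmse}(s)\le d\tau^2$ for $s\le\sigma_0$. $\square$

### A.2 Proof of Proposition 2

Fix $j$ and write $\sigma=\sigma_j$, $\sigma'=\sigma_{j+1}$, $a=a_j$, $\Phi=\Phi_j$, $D=D_\sigma$ and $U=Y_\sigma$. The whole trajectory is a function of $U$. We have $a\le h_j\le h\le1/112$. Integrals in $s$ run over $[\sigma',\sigma]$.

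**Step 1: the bias as a posterior average.** Since $(Y_s/s)'=-D_s(Y_s)/s^2$, Fubini's theorem and (8) give
$$
\begin{aligned}
\beta:=Y_{\sigma'}-\Phi(U)&=\sigma'\int\bigl(D_s(Y_s)-D(U)\bigr)\frac{\mathrm ds}{s^2}\\
&=-a\int w(s)\int\bigl(x-D(U)\bigr)S_s(x)\,\Pi_s(\mathrm dx)\,\frac{\mathrm ds}s,
\end{aligned} \tag{10}
$$
where $w(s)=(1-\sigma'/s)/a\in[0,1]$. Subtracting $D(U)$ in the inner integral is allowed by (9).

**Step 2: truncation.** Let $\bar M=h_j^{-1}\int M_s\,\mathrm ds/s$. If $M_\sigma\le N$ and $\bar M\le N$, set
$$
\mathcal B=\bigl\{x:\ \|Z_s(x)\|^2\le N\text{ for some }s\in[\sigma',\sigma]\bigr\}.
$$
Otherwise set $\mathcal B=\varnothing$.

When $\mathcal B\neq\varnothing$, the length of the trajectory over the step is at most $\sigma\int\sqrt{M_s}\,\mathrm ds/s\le\sigma h\sqrt N$. So for $x\in\mathcal B$ and *every* $s\in[\sigma',\sigma]$,
$$
\|Z_s(x)\|\le e^h(1+h)\sqrt N\le2\sqrt N.
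$$
By (9), for $x\in\mathcal B$,
$$
\int|S_s(x)|\frac{\mathrm ds}s\le7Nh\le\frac14,\qquad\text{and hence}\qquad \frac{\mathrm d\Pi_s}{\mathrm d\Pi_\sigma}(x)\le2 .
$$
Define
$$
f(x)=\mathbf 1_{\mathcal B}(x)\int w(s)S_s(x)\frac{\mathrm d\Pi_s}{\mathrm d\Pi_\sigma}(x)\frac{\mathrm ds}s,\qquad 
\beta^\circ=-a\int\bigl(x-D(U)\bigr)f(x)\,\Pi_\sigma(\mathrm dx),
$$
and let $\chi=\int f^2\,\mathrm d\Pi_\sigma$. Then $|f|\le14Nh=\theta_0/2$. Two applications of Cauchy–Schwarz give
$$
\mathbb E\chi\le2h\int J(s)\frac{\mathrm ds}s,\qquad 
\|\beta^\circ\|^2\le a^2\sigma^2N\chi\le\tfrac12a\sigma^2\chi. \tag{11}
$$
The second bound uses $\operatorname{tr}\mathcal C_\sigma(U)\le M_\sigma\le N$ when $\mathcal B\ne\varnothing$. We let $\mu_j^\circ$ be the law of $\Phi(U)+\beta^\circ$.

**Step 3: the discarded part.** The difference $\beta-\beta^\circ$ is the last expression in (10) with the inner integral restricted to $\mathcal B^c$. Fix $s$ and draw $x$ from $\Pi_s$ given $U$, so that $Z_s(x)$ is standard Gaussian.

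If $x\notin\mathcal B$, then one of $\|Z_s(x)\|^2$, $M_\sigma$, $\bar M$ exceeds $N$. By Jensen's inequality, each of these three variables $T$ satisfies $\mathbb Ee^{T/4}\le2^{d/2}$. Thus
$$
\mathbb P(x\notin\mathcal B)\le3\cdot2^{d/2}e^{-N/4}\le3e^{-d/2}h^4 .
$$
The vector $x-D(U)=Y_s-Y_\sigma-sZ_s(x)+\sigma\bar Z_\sigma$ has $\mathbb L_8$ norm at most $C\sigma\sqrt d$. By (9), $S_s(x)$ has $\mathbb L_8$ norm at most $Cd$. Minkowski's inequality, conditional Jensen and Hölder's inequality now yield
$$
W_2(\mu_j^\circ,\mu_{j+1})\le\|\beta-\beta^\circ\|_{\mathbb L_2}\le C\,a\,h_j\,\sigma\,d^{3/2}e^{-d/8}h\le C\ell_jh^2 .
$$

**Step 4: a pointwise inequality.** Fix $U$ and any $V\in\mathbb R^d$. Put
$$
\xi=U-V,\qquad \Delta=D(U)-D(V),\qquad g(x)=-\sigma^{-2}\langle\xi,x-D(U)\rangle .
$$
The posterior at $V$ is proportional to $e^g\,\Pi_\sigma$. The function $\psi(\lambda)=\log\int e^{\lambda g}\,\mathrm d\Pi_\sigma$ is convex and vanishes at zero, so
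$$
\psi(1)\le\psi'(1)=\sigma^{-2}\langle\xi,\Delta\rangle .
$$
Let $\bar f=\int f\,\mathrm d\Pi_\sigma$. Since $|f-\bar f|\le\theta_0\le\theta$, both measures
$$
Q_\pm=\Bigl(1\pm\frac{f-\bar f}\theta\Bigr)\Pi_\sigma
$$
are probability measures. Relative entropy is at most the chi-square divergence, so $\mathrm{KL}(Q_\pm\|\Pi_\sigma)\le\chi/\theta^2$. Moreover, $\int g\,\mathrm dQ_\pm=\pm\langle\xi,\beta^\circ\rangle/(a\theta\sigma^2)$. Apply the Donsker–Varadhan inequality $\int g\,\mathrm dQ\le\psi(1)+\mathrm{KL}(Q\|\Pi_\sigma)$ to both measures. This gives
$$
|\langle\xi,\beta^\circ\rangle|\le a\theta\langle\xi,\Delta\rangle+\frac{a\sigma^2\chi}\theta. \tag{12}
$$

Set $\xi^+=\Phi(U)-\Phi(V)=(1-a)\xi+a\Delta$. Then
$$
\begin{aligned}
\|\xi^++\beta^\circ\|^2-\|\xi^+\|^2&=2(1-a)\langle\xi,\beta^\circ\rangle+2a\langle\Delta,\beta^\circ\rangle+\|\beta^\circ\|^2,\\
\|\xi^+\|^2-(1-a)^2\|\xi\|^2&=2a(1-a)\langle\xi,\Delta\rangle+a^2\|\Delta\|^2 .
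\end{aligned}
$$
Combine (11), (12) and $2a|\langle\Delta,\beta^\circ\rangle|\le\theta a^2\|\Delta\|^2+\|\beta^\circ\|^2/\theta$. Since $\theta\le1$, we obtain
$$
\Bigl|\|\xi^++\beta^\circ\|^2-\|\xi^+\|^2\Bigr|\le\theta\Bigl(\|\xi^+\|^2-(1-a)^2\|\xi\|^2\Bigr)+\frac{3a\sigma^2\chi}\theta. \tag{13}
$$

**Step 5: optimizing the coupling.** By (11) and $\sigma^2\le2s^2$ on the step, $3a\sigma^2\,\mathbb E\chi\le b_j$. For every coupling $(U,V)$ of $(\mu_j,\nu)$, (13) therefore implies
$$
\begin{aligned}
\mathbb E\|\xi^++\beta^\circ\|^2+\theta(1-a)^2\,\mathbb E\|\xi\|^2&\le(1+\theta)\,\mathbb E\|\xi^+\|^2+b_j/\theta,\\
(1-\theta)\,\mathbb E\|\xi^+\|^2+\theta(1-a)^2\,\mathbb E\|\xi\|^2&\le\mathbb E\|\xi^++\beta^\circ\|^2+b_j/\theta .
\end{aligned}
$$
Each right-hand side contains a single transport cost. In each line, choose the coupling that minimizes this cost, using (7). The costs on the left have nonnegative coefficients and are at least the corresponding squared Wasserstein distances. The two resulting inequalities are (2). $\square$

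**Relation to prior work.** Benton et al. (2024) and Wainwright (2026) use integrals of the squared posterior covariance to control stochastic samplers in relative entropy. The use of convexity to obtain first-order error without a second-derivative bound is classical for implicit discretizations of gradient flows (Nochetto et al., 2000). Those flows are contractive. Here the convexity term appears as expansion, and we charge it to the realized factor.

## Appendix B. The Global Bound

### B.1 Proof of Theorem 3

Since $L\ge h$, condition (4) gives $h^2\le c_0$. Thus $h$ and $\theta_0(1+L+\log(1/h))$ are as small as we wish when $c_0$ is small. Set $\eta=1/50$ and $B=4\sigma_0\sqrt d/\eta$.

**Step 1: relative error of one step.** For $i\le j<k$, define
$$
p_j=W_2(\Phi_{j\#}\mu_j,\Phi_{j\#}\widehat\mu_j),\qquad F_j=p_j^2+t^2,\qquad x_j=\frac{G_j(\widehat\mu_j)}{F_j},\qquad R_j=\frac{e_{j+1}^{(t)}}{\sqrt{F_j}} .
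$$
We have
$$
(1-x_j)F_j=e^{-2h_j}e_j^2+t^2\ge e^{-2h_j}\bigl(e_j^{(t)}\bigr)^2. \tag{14}
$$
In particular, $x_j\in[0,1)$ and $F_j\ge\varepsilon^2/2$. Let
$$
\vartheta(F)=\frac{\eta\,\varepsilon}{(1+L)\sqrt F}+\theta_0\,\mathbf 1\{F\le B^2\}.
$$
This function is nonincreasing, and it is at most $1/8$ for $F\ge\varepsilon^2/2$. We claim that
$$
|R_j-1|\le\vartheta(F_j)\,x_j+s_j,\qquad 
s_j=\frac{\sqrt2(1+L)b_j}{\eta\,\varepsilon^2}+\frac{\sqrt2\,(C\ell_jh^2+a_j\widehat r_j)}{\varepsilon}+\frac{2\ell_j\sqrt d}{B}. \tag{15}
$$

If $F_j\le B^2$, apply (2) with $\nu=\widehat\mu_j$ and $\theta=\vartheta(F_j)$, and divide by $F_j$. The claim follows from $|\sqrt y-1|\le|y-1|$, the fact that $e\mapsto\sqrt{e^2+t^2}$ is $1$-Lipschitz, and
$$
\bigl|e_{j+1}-W_2(\mu_j^\circ,\Phi_{j\#}\widehat\mu_j)\bigr|\le C\ell_jh^2+a_j\widehat r_j.
$$
If $F_j>B^2$, use $|e_{j+1}-p_j|\le\delta_j+a_j\widehat r_j$ instead. Here $\delta_j\le2\ell_j\sqrt d$, because $\|Y_s'\|_{\mathbb L_2}\le\sqrt d$. This proves (15).

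The last terms of the $s_j$ sum to at most $\eta/2$. By (3) and the definition of $\varepsilon$, so do the other terms when $C_0$ is large enough. Hence $\sum_js_j\le\eta$, and in particular $|R_j-1|\le1/2$.

**Step 2: summing the absorbed terms.** Expansion raises $F_j$, which lowers $\vartheta(F_j)$. We turn this into a telescoping sum. Let
$$
y_j=\log F_j,\qquad z_j=y_j-x_j/2,\qquad y_*=\log(\varepsilon^2/2).
$$
By (15) and $\log R_j\ge-2|R_j-1|$,
$$
2\log e_{j+1}^{(t)}=y_j+2\log R_j\ge z_j-4s_j .
$$
Together with (14) at index $j+1$, this gives, for $i\le j<k-1$,
$$
z_{j+1}-\tfrac12x_{j+1}\ge z_j-(4s_j+2h_{j+1}). \tag{16}
$$
Define $\varphi(y)=\vartheta(e^{\max\{y,y_*\}})$ and $H(z)=\int_z^\infty\varphi$. The function $\varphi$ is nonincreasing, with maximum $\varphi(y_*)$. Since $z_{j+1}\le y_{j+1}$, (16) implies
$$
\begin{aligned}
\tfrac12x_{j+1}\varphi(y_{j+1})&\le H\bigl(z_{j+1}-\tfrac12x_{j+1}\bigr)-H(z_{j+1})\\
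&\le H(z_j)-H(z_{j+1})+(4s_j+2h_{j+1})\,\varphi(y_*).
\end{aligned}
$$
Sum over $j$ and add the first term, $x_i\varphi(y_i)\le\varphi(y_*)$. Using $z_i\ge y_*-1/2$ and $\sum_j(4s_j+2h_{j+1})\le1+2L$, we get
$$
\begin{aligned}
\sum_{j=i}^{k-1}\vartheta(F_j)\,x_j&\le2H(y_*)+4(1+L)\,\varphi(y_*)\\
&\le12\eta+\theta_0\Bigl[4(1+L)+2\log\max\{1,2B^2/\varepsilon^2\}\Bigr].
\end{aligned}
$$
For $C_0\ge1$ we have $B/\varepsilon\le200/h^2$. So the term containing $\theta_0$ is at most $\eta$ when $c_0$ is small enough. Therefore $\sum_j|R_j-1|\le14\eta<1/3$, and $\prod_jR_j\in[2/3,e^{1/3}]$.

**Step 3: the learned factors.** Put $R_j'=\gamma_j^{(t)}e_j^{(t)}/\sqrt{F_j}$. The triangle inequality gives $|\gamma_je_j-p_j|\le a_j(r_j+\widehat r_j)$. Hence $\sum_j|R_j'-1|\le\sqrt2/C_0\le1/10$ for large $C_0$, and $\prod_jR_j'\in[9/10,e^{1/10}]$. Finally,
$$
\frac{e_k^{(t)}}{e_i^{(t)}\prod_{j=i}^{k-1}\gamma_j^{(t)}}=\prod_{j=i}^{k-1}\frac{R_j}{R_j'}\in\Bigl[\frac12,2\Bigr].\qquad\square
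$$

### B.2 Proofs of the Corollaries

*Proof of Corollary 4.* If $e_j\ge\varepsilon$ for all $j<K$, apply (5) with $t=0$. Otherwise, let $i<K$ be the last index with $e_i<\varepsilon$. Applying (5) to this single step with $t=\varepsilon$ gives $e_{i+1}\le2\sqrt2\max\{1,\gamma_i\}\,\varepsilon$. Applying it with $t=0$ to the remaining steps, if any, gives $e_K\le4\sqrt2\,e^{\Lambda_K}\varepsilon$.

On EDM grids $h\asymp1/K$, so (4) holds once $K$ exceeds a constant multiple of $d\log(2d)$. Since $\tau\le\sigma_0$, (6) follows. $\square$

*Proof of Corollary 5.* For large $K$, (4) holds and $\varepsilon\le e_0e^{-L}/2$. Suppose $e_j\ge\varepsilon$ for all $j<k$. Then (5) and $\gamma_j\ge e^{-h_j}$ give $e_k\ge e_0e^{-L}/2\ge\varepsilon$. By induction, (5) applies with $t=0$ on the whole schedule. The two-sided bound follows from
$$
\log\gamma_j\le\log\max\{1,\gamma_j\}\le\log\gamma_j+h_j .
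$$
Linear growth of the denoiser gives $1+\|\Phi_j(x)\|\le(1+Aa_j)(1+\|x\|)$, with $A$ independent of $j$ and $K$. Since $\sum_ja_j\le L$, the errors $e_K$ are bounded uniformly in $K$. Each $\Lambda_K$ is finite, so the supremum is finite too. $\square$

### B.3 Proof of Proposition 6

By (7), choose $U\sim\mu_j$ and $V\sim\widehat\mu_{j+1}$ so that $(\Phi_j(U),V)$ is an optimal coupling. Its root mean square cost is at most $\gamma_je_j+a_jr_j$. Draw $X_0$ from the posterior at $U$, independently of $V$ given $U$. Then $U=X_0+\sigma_jZ$ with $Z$ standard Gaussian and independent of $X_0$. As in the construction of Song et al. (2021),
$$
\Phi_j(U)+a_j\bigl(X_0-D_{\sigma_j}(U)\bigr)=X_0+\sigma_{j+1}Z\sim\mu_{j+1}.
$$
The added term has conditional mean zero given $(U,V)$. Thus
$$
e_{j+1}^2\le(\gamma_je_j+a_jr_j)^2+a_j^2d\tau^2 .
$$
Use $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$ for $x,y\ge0$. By induction,
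$$
e_K\le e^{\Lambda_K}\Bigl[e_0+\sum_ja_jr_j+\tau\Bigl(d\sum_ja_j^2\Bigr)^{1/2}\Bigr].
$$
Finally, $\sum_ja_j^2\le Lh$. $\square$

## Appendix C. Sharpness

We prove Proposition 7. Constants may depend on $\rho$ and the endpoints.

**(a) Gaussian laws.** Let $v_j=(1+\sigma_j^2)^{1/2}$ and $\phi_j=\arctan\sigma_j$. The predictor multiplies its argument by
$$
\frac{1+\sigma_j\sigma_{j+1}}{1+\sigma_j^2}=\frac{v_{j+1}}{v_j}\cos(\phi_j-\phi_{j+1})<1 .
$$
Hence $\Lambda_K=0$. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and Cauchy–Schwarz,
$$
e_K=v_K\sqrt d\,\Bigl(1-\prod_j\cos(\phi_j-\phi_{j+1})\Bigr)\ge\sqrt d\,\Bigl(1-e^{-(\phi_0-\phi_K)^2/(2K)}\Bigr)\ge\frac{c\sqrt d}K .
$$

**(b) Reduction to the motion of the denoiser.** We have $Y_s''=-s^{-1}\frac{\mathrm d}{\mathrm ds}D_s(Y_s)$. This process has continuous paths. By (8) and (9), its fourth moments are bounded on the noise interval, so it is continuous in $\mathbb L_2$. Taylor's formula then gives
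$$
\delta_j=\tfrac12\ell_j^2\bigl(\|Y''_{\sigma_j}\|_{\mathbb L_2}+o(1)\bigr)
$$
uniformly in $j$ as $K\to\infty$. Since $\ell_j\asymp1/K$,
$$
\liminf_{K\to\infty}K\sum_j\delta_j\ge c\int_{\sigma_K}^{\sigma_0}\Bigl\|\frac{\mathrm d}{\mathrm ds}D_s(Y_s)\Bigr\|_{\mathbb L_2}\mathrm ds. \tag{17}
$$

**One block.** For large $m$ there is a multiplicative subgroup of $\{\pm1\}^m$ with at least $e^{cm}$ elements in which distinct elements satisfy $|\langle x,x'\rangle|\le m/100$. To construct it, take $\lfloor c'm\rfloor$ independent uniform generators, with $c'$ small. Each nonempty product of generators is uniform, so Hoeffding's inequality and a union bound apply.

Consider the uniform law on this group. Let $\pi_x$ denote the posterior masses at noise $s$, and let $P(s)=\mathbb E\max_x\pi_x$. This is the probability that the codeword nearest to $X_s$ is $X_0$. The group acts transitively on itself by isometries, so for any fixed codeword $x$,
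$$
P(s)=\mathbb P\bigl(T(Z)<1/s\bigr),\qquad T(z)=\max_{x'\ne x}\frac{2\langle z,x'-x\rangle}{\|x'-x\|^2}.
$$
The vectors $2(x'-x)/\|x'-x\|^2$ have norm at most $2/\sqrt m$ and mutual distances at least $c/\sqrt m$. Sudakov's minoration gives $\mathbb ET\ge c$, and the norm bound gives $\mathbb ET\le2$. The Gaussian Poincaré inequality gives $\operatorname{Var}T\le4/m$. By Chebyshev's inequality, $P$ passes from at least $3/4$ to at most $1/4$ across a noise window of width $O(m^{-1/2})$, located at a level of order one.

Now
$$
\Bigl|\frac{\|D_s\|^2}m-\sum_x\pi_x^2\Bigr|\le\frac1{100},\qquad \bigl(\max_x\pi_x\bigr)^2\le\sum_x\pi_x^2\le\max_x\pi_x .
$$
So $\mathbb E\|D_s(Y_s)\|^2/m$ is at least $0.55$ at one end of the window and at most $0.26$ at the other. The integral of $\|\frac{\mathrm d}{\mathrm ds}D_s(Y_s)\|_{\mathbb L_2}$ over the window is therefore at least $c\sqrt m$.

**Many blocks.** Take $n=\lfloor c'd^{1/3}\rfloor$ and $m=\lfloor d/n\rfloor$. When $c'$ is small, so is $n/\sqrt m$. We can therefore dilate $n$ copies of the block, by factors of order one, so that their windows are disjoint subsets of $[\sigma_K,\sigma_0]$. Let $q$ be their product, padded with zero coordinates. The flow acts on each block separately, so each window contributes at least $c\sqrt m$ to the integral in (17). The total is at least a constant multiple of $n\sqrt m\asymp d^{2/3}$. $\square$

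**Relation to prior work.** Xun and Price (2026) use codebooks with a narrow decoding window as hard instances for diffusion sampling. Gao and Jiao (2026) use symmetric codebooks and Gaussian isoperimetry to study the posterior covariance inside such a window. The block above follows this idea.
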